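# Abnormal Levels of a Pointwise State Constraint Can Fill an Interval in Elliptic Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** For elliptic control problems with a pointwise state constraint $g(x,y(x))\le\delta$, it is known that, for each cost, Pontryagin's principle holds in strong (normal) form for almost every $\delta$. We ask whether the exceptional null set can be chosen independently of the cost. In every dimension $n\ge2$ the answer is negative. We construct a bilinear equation in the unit ball, with $C^\infty$ coefficients and the constraint $y^2\le\delta$, for which every $\delta$ in an interval satisfies Slater's condition and is nevertheless exceptional for a smooth linear cost depending on $\delta$. In contrast, for monotone nondegenerate quasilinear equations with arbitrary bounded control sets, Slater's condition excludes abnormal multipliers if $g_y>0$, or if $n=1$ and $g$ is convex in $y$.

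**Keywords.** elliptic equations, state constraints, Pontryagin's principle, abnormal multipliers, Sard property.

**AMS(MOS) subject classifications.** 49K20, 49K40, 35J25

## §1. Introduction.

The purpose of this paper is to decide whether a pointwise state constraint $g(x,y(x))\le\delta$ is qualified at almost every level $\delta$. Casas and Yong [5] proved, for quasilinear elliptic equations, that *for every cost and almost every $\delta$* the Pontryagin principle holds with a nonzero multiplier of the cost. Their null set comes from differentiating the value function, so it depends on the cost. A constraint qualification, however, is a property of the constraints alone. This suggests exchanging the quantifiers: does the strong principle hold *for almost every $\delta$ and every cost*?

For linear equations and convex constraints, Slater's condition gives an affirmative answer; see [4,12]. The same condition is used in [11] for the obstacle problem, where the state is a pointwise convex function of the control. The almost everywhere result for semilinear equations is due to Bonnans and Casas [3]. Like that of [5], it rests on calmness in the sense of Clarke [6]. With finitely many decision variables, Sard-type theorems do give qualification at almost every level, independently of the cost; see [1] for semi-infinite and [2] for semialgebraic programs.

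We show that this fails for elliptic control problems in every dimension $n\ge2$. The example is
$$-\Delta y+y=h+qy+u(b+cy),\qquad |u|\le1,\qquad y^2\le\delta,$$
with smooth functions $h,q,b,c$ of $x$. Every level in an interval is strictly feasible and carries an abnormal multiplier, and at each of these levels the strong principle fails for some smooth cost. We also show that, for $g$ convex in $y$, any such example needs dimension at least two, a two-sided constraint, and a nonlinear equation. The linear case of this statement is classical, and the one-sided case is a short comparison argument that may be known to specialists. The two-sided case on an interval appears to be new.

Sard's theorem was shown to fail in infinite dimensions by Kupka [8], who encoded an interval of critical values in a sequence of binary choices. Lerario, Rizzi and Tiberio [9] recently realized this mechanism in a sub-Riemannian endpoint map. We borrow the idea of binary choices. In those examples the choices do not interact. For an elliptic equation, each choice perturbs the state and the adjoint state throughout the domain, and would overwhelm the much smaller choices that follow. Our main task is to use the later choices to cancel this influence. We do so by a Runge-type approximation and an iteration on residuals in the spirit of Nash [10].

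In §2 we state the problem and recall the results of [5]. The affirmative cases are treated in §3. The example is constructed in §4, and the costs for which the strong principle fails are given in §5.

## §2. Formulation of the Problem.

Let $\Omega\subset\mathbb R^n$ be a bounded connected open set with $C^{1,\gamma}$ boundary, and let $U$ be a bounded measurable subset of a Euclidean space. A control is a measurable map $u:\Omega\to U$. Its state solves
$$-\nabla\cdot a(x,\nabla y)=f(x,y,u)\ \text{ in }\Omega,\qquad y|_{\partial\Omega}=0.\tag{2.1}$$
We use the hypotheses of [5].

**(A1)** The maps $a$ and $a_\zeta$ are continuous on $\bar\Omega\times\mathbb R^n$. For some $\alpha>1$, $\sigma\in(0,1]$ and $C>0$,
$$C^{-1}(1+|\zeta|)^{\alpha-2}|\xi|^2\le\langle a_\zeta(x,\zeta)\xi,\xi\rangle\le C(1+|\zeta|)^{\alpha-2}|\xi|^2,$$
$$|a(x,\zeta)-a(x',\zeta)|\le C(1+|\zeta|)^{\alpha-1}|x-x'|^\sigma .$$

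**(A2)** The functions $f$ and $f_y$ are measurable in $x$, continuous in $(y,u)$, and bounded for bounded $y$. Moreover $f_y\le0$.

**(A3)** The functions $f^0$ and $f^0_y$ are measurable in $x$, continuous in $(y,u)$, and dominated by an integrable function of $x$ for bounded $y$.

**(A4)** The functions $g$ and $g_y$ are continuous on $\bar\Omega\times\mathbb R$, and $g(x,0)=0$.

Every control has a unique state $y_u\in C^1(\bar\Omega)$ [5, Proposition 2.1]. For $\delta>0$, the pair $(y_u,u)$ is *admissible* if $g(x,y_u(x))\le\delta$ on $\bar\Omega$.

**Problem (P$_\delta$).** Minimize $J(u)=\int_\Omega f^0(x,y_u,u)\,dx$ over the admissible pairs.

*Slater's condition* is the inequality
$$\delta>\delta_*:=\inf_u\max_{x\in\bar\Omega}g(x,y_u(x)).$$

**Definition 2.1.** A *multiplier* of an admissible pair $(\bar y,\bar u)$ consists of a number $\psi^0\le0$, a measure $\mu\le0$ supported in $\{g(x,\bar y(x))=\delta\}$, and a function $\psi\in W_0^{1,p'}(\Omega)$ for some $p'>1$, such that $(\psi^0,\mu)\neq0$ and
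$$-\nabla\cdot\big(a_\zeta(x,\nabla\bar y)^T\nabla\psi\big)=f_y(x,\bar y,\bar u)\psi+\psi^0f^0_y(x,\bar y,\bar u)+g_y(x,\bar y)\mu,\tag{2.2}$$
$$(\psi^0f^0+\psi f)(x,\bar y,\bar u)=\max_{v\in U}\,(\psi^0f^0+\psi f)(x,\bar y,v)\quad\text{a.e.}\tag{2.3}$$
It is *normal* if $\psi^0\ne0$ and *abnormal* otherwise. A level $\delta$ is *abnormal* if some admissible pair has an abnormal multiplier. It is *exceptional for $f^0$* if (P$_\delta$) has an optimal pair with no normal multiplier.

Abnormality of a level does not involve the cost.

**Proposition 2.2** ([5, Theorems 4.1 and 5.3, Remark 4.2, Proposition 5.2]). *Under (A1)–(A4), every optimal pair has a multiplier, so every exceptional level is abnormal. For each $f^0$, the exceptional levels form a Lebesgue null set.*

For $n=1$, the proof in [5] applies with the Newtonian kernel $|x|/2$.

## §3. Cases in Which Slater's Condition Suffices.

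**Theorem 3.1.** *Let (A1), (A2) and (A4) hold, and suppose that $g$ is convex in $y$ or that $g_y>0$. Assume one of the following:*

(i) *$n=1$;*

(ii) *$g_y\ge0$;*

(iii) *$a_\zeta$ and $f_y$ depend only on $x$.*

*Then no level $\delta>\delta_*$ is abnormal. In particular, no such level is exceptional for any cost satisfying (A3).*

*Proof.* Suppose that $(\bar y,\bar u)$ has a multiplier with $\psi^0=0$. Choose a pair $(\hat y,\hat u)$ with $g(x,\hat y)<\delta$ on $\bar\Omega$. Put $w=\hat y-\bar y$ and $\nu=g_y(x,\bar y)\mu$. Either hypothesis on $g$ gives $g_y(x,\bar y)w<0$ on $\operatorname{supp}\mu$. Thus $\nu\neq0$, and its support is the union of disjoint compact sets $K_+,K_-\subset\Omega$ with
$$\pm\nu\ge0\quad\text{and}\quad\pm w>0\qquad\text{on }K_\pm.\tag{3.1}$$

Let $\mathcal A$ be the linearization of (2.1) at $(\bar y,\bar u)$, so that $\mathcal A^*\psi=\nu$. Let $\mathcal B$ be the divergence form operator with matrix $\int_0^1a_\zeta(x,\nabla\bar y+\tau\nabla w)\,d\tau$ and zero order coefficient $-\int_0^1f_y(x,\bar y+\tau w,\hat u)\,d\tau\ge0$. Both operators obey the weak and strong maximum principles [7, Chapter 8]. The state equations and (2.3) give
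$$\mathcal Bw=F:=f(x,\bar y,\hat u)-f(x,\bar y,\bar u),\qquad \psi F\le0\ \text{ a.e.}\tag{3.2}$$

In case (iii), $\mathcal A=\mathcal B$. Hence $0\ge\int\psi F=\int w\,d\nu>0$, which is absurd.

In case (ii), $K_+$ is empty. If $0\le\phi\in L^\infty(\Omega)$ and $\phi\neq0$, then $\mathcal A^{-1}\phi>0$ in $\Omega$, so $\int\psi\phi=\int\mathcal A^{-1}\phi\,d\nu<0$. Therefore $\psi<0$ a.e. By (3.2), $F\ge0$ and $w\ge0$, contrary to (3.1).

In case (i), $\psi$ is continuous and not identically zero. For $s=\pm1$, call a component $I$ of $\{s\psi>0\}$ a nodal interval of sign $s$. Such an interval meets $K_s$, since otherwise $s\psi$ would be a positive subsolution vanishing at its ends. By (3.1) and (3.2), $sw$ is a subsolution of $\mathcal B$ on $I$ and is positive somewhere in $I$. Hence $sw>0$ at an endpoint of $I$.

Fix one nodal interval. After a reflection, we may assume that $sw>0$ at its right endpoint $x_1$. Then $x_1\in\Omega\setminus K_{-s}$, so $s\nu\ge0$ near $x_1$. If $\phi>0$ is a local solution of $\mathcal A\phi=0$, then
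$$\big(a_\zeta\phi^2(s\psi/\phi)'\big)'=-\phi\, s\nu\le0\quad\text{near }x_1 .$$
Thus $s\psi/\phi$ is concave after an increasing change of variable. It is positive to the left of $x_1$ and zero at $x_1$, so it is negative immediately to the right.

Consequently $x_1$ is the left endpoint of a nodal interval of sign $-s$. Since $-sw(x_1)<0$, we have $-sw>0$ at the right endpoint of that interval, and the argument repeats. We obtain infinitely many adjacent nodal intervals meeting $K_+$ and $K_-$ alternately. Their lengths tend to zero, which contradicts $\operatorname{dist}(K_+,K_-)>0$. $\square$

## §4. An Interval of Abnormal Levels.

From now on $n\ge2$, $\Omega$ is the unit ball, $\{-1,1\}\subset U\subset[-1,1]$, and $g(x,y)=y^2$. We write $L=-\Delta+1$ and consider
$$Ly=h+qy+u(b+cy)\ \text{ in }\Omega,\qquad y|_{\partial\Omega}=0.\tag{4.1}$$
For smooth coefficients with $|q|+|c|\le1/2$, hypotheses (A1), (A2) and (A4) hold. Let $p_\pm=\pm e_1/2$, and let $\mathsf D_p$ be the Dirac mass at $p$.

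**Theorem 4.1.** *There exist $h,q,b,c\in C_c^\infty(\Omega)$ with $|q|+|c|\le1/2$, and a nonempty open interval $I\subset(\delta_*,\infty)$, such that every $\delta\in I$ is abnormal for (4.1). More precisely, for each $\delta\in I$ there are a control $\bar u$ with values $\pm1$ and state $\bar y$, and a function $\psi$ vanishing on $\partial\Omega$, such that*
$$\bar y(p_\pm)=\mp\sqrt\delta,\qquad|\bar y|<\sqrt\delta\ \text{ elsewhere},\tag{4.2}$$
$$(L-q-\bar uc)\psi=\mathsf D_{p_+}-\mathsf D_{p_-},\qquad \bar u\,\psi\,(b+c\bar y)\ge0\ \text{ a.e.}\tag{4.3}$$

These relations give an abnormal multiplier with $\mu=-(\mathsf D_{p_+}+\mathsf D_{p_-})/(2\sqrt\delta)$.

The proof uses four lemmas. The first moves an error in the equations into a small annulus. The second replaces it by point sources on a hyperplane. The third builds a switch, that is, a small ball on which both $u=1$ and $u=-1$ are compatible with (4.3). The fourth uses many switches to imitate the point sources and so cancel the error.

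**Notation.** We write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_{C^K}$ for the largest supremum norm of a derivative of order at most $K$. Put
$$B_r=B_r(0),\qquad A_\rho=\{\rho\le|x|\le2\rho\},\qquad\Gamma=\{x_1=0\},$$
$$\mathcal X=\bigcap_{p<\infty}\big(W^{2,p}\cap W_0^{1,p}\big)(\Omega),\qquad\Lambda y=\big(y(p_\pm),\nabla y(p_\pm)\big)\in\mathbb R^{2n+2}.$$
Let $\varphi_r$ be the standard mollifier with support $\bar B_r$. Let $\chi_r=\chi(\cdot/r)$, where $\chi\in C_c^\infty(B_2)$, $0\le\chi\le1$, and $\chi=1$ on $B_1$.

Let $G$ be the Dirichlet Green function of $L$ in $\Omega$, and set $\psi_0=G(\cdot,p_+)-G(\cdot,p_-)$. This function is odd in $x_1$ and positive for $x_1>0$. By Hopf's lemma, $\psi_0/x_1$ lies between two positive constants on $B_{1/8}$.

Let $\Phi$ be the decaying fundamental solution of $L$ in $\mathbb R^n$. It is positive and radially decreasing, has integral one, and satisfies
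$$|\partial^\alpha\Phi(x)|\le C_\alpha|x|^{2-n-|\alpha|},\qquad|\alpha|\ge1.\tag{4.4}$$
The function $\Phi_\rho(\xi)=\rho^{n-2}\Phi(\rho\xi)$ is the fundamental solution of $-\Delta+\rho^2$ and obeys the same bounds. As $\rho\to0$,
$$\Phi_\rho-\varkappa_\rho\to\Phi_0\quad\text{in }C^\infty_{\rm loc}(\mathbb R^n\setminus\{0\}).\tag{4.5}$$
Here $\Phi_0$ is the Newtonian kernel of $-\Delta$, $\varkappa_\rho=0$ if $n\ge3$, and $\varkappa_\rho=\Phi(\rho e_1)=O(|\log\rho|)$ if $n=2$.

**Lemma 4.2.** *There are an integer $m$ and constants $\varepsilon_0,C>0$, depending only on $n$, with the following property. Let $\rho\le\varepsilon_0$, let $V\in C_c^\infty(B_{1/8})$ satisfy $\|V\|_{C^m}\le\varepsilon_0$, and let $F\in L^\infty(\Omega)$ vanish in $B_\rho$. Then there is $e\in\mathcal X$, with $e=0$ in $B_\rho$ and $\Lambda e=0$, such that $F_1=F+(L-V)e$ vanishes outside $A_\rho$ and*
$$\|e\|+\|F_1\|\le C\rho^{-m}\|F\|.$$

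*Proof.* Let $H_1,\dots,H_{2n+2}$ be the functions $G(\cdot,p)$ and $\partial_{p_j}G(\cdot,p)$ at $p=p_\pm$. They are integrable, and they are linearly independent because the distributions $LH_i$ are. They are analytic in the connected set $\Omega\setminus\{p_\pm\}$. Hence, for some $k_0$, the matrix $(\partial^\alpha H_i(0))$, $|\alpha|\le k_0$, has rank $2n+2$. Put $m=n+k_0+2$.

For bounded $\phi$ supported in $B_{1/8}$, the components of $\Lambda(L-V)^{-1}\phi$ are $\int H_i^V\phi$, where
$$H_i^V=H_i+(L-V)^{-1}(VH_i).$$
Schauder estimates give
$$\int H_i^V\,\partial^\alpha\varphi_\rho=(-1)^{|\alpha|}\partial^\alpha H_i(0)+O(\varepsilon_0),\qquad|\alpha|\le k_0 .$$
For small $\varepsilon_0$ this matrix has a uniformly bounded right inverse. We can therefore choose $\phi=\sum_{|\alpha|\le k_0}a_\alpha\partial^\alpha\varphi_\rho$, with $|a_\alpha|\le C\|F\|$, so that $\tilde e=(L-V)^{-1}(\phi-F)$ satisfies $\Lambda\tilde e=0$. The $W^{2,p}$ estimate gives $\|\tilde e\|_{C^1}\le C\rho^{-n-k_0}\|F\|$.

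Take $e=(1-\chi_\rho)\tilde e$. Then $F_1=\chi_\rho F-[L,\chi_\rho]\tilde e$, and all assertions follow. $\square$

**Lemma 4.3.** *For each $M\ge1$ there are finitely many points $\xi_i\in\Gamma$ with $1<|\xi_i|<2$, and a constant $C_M$, such that the following holds for all small $\rho$. If $F\in L^\infty$ vanishes outside $A_\rho$, there is a distribution*
$$T=\sum_i\sum_{\sigma=0}^1a_{i\sigma}\,\partial_1^\sigma\mathsf D_{\rho\xi_i},\qquad|a_{i\sigma}|\le C_M\rho^n\|F\|,$$
*for which $v=\Phi*(T-F)$ satisfies*
$$|v|+|\nabla v|\le C_M\|F\|\min\Big\{\frac{|x|}\rho,\frac\rho{|x|}\Big\}^M\quad\text{if }|x|\le\rho/2\text{ or }|x|\ge4\rho.\tag{4.6}$$

*Proof.* We use the variable $\xi=x/\rho$ and the operator $-\Delta+\rho^2$. Let $\mathcal I=\{\alpha:\alpha_1\le1,\ |\alpha|\le M\}$. If $v$ solves the homogeneous equation near $0$, the identity $\partial_1^2v=\rho^2v-\sum_{j>1}\partial_j^2v$ expresses its Taylor polynomial of degree $M$ as
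$$\sum_{\alpha\in\mathcal I}\partial^\alpha v(0)P^\rho_\alpha.\tag{4.7}$$
Here $P_\alpha^\rho=P^0_\alpha+O(\rho^2)$, the $P_\alpha^0$ form a basis of the harmonic polynomials of degree at most $M$, and $P_0^0=1$.

We choose $T$ so that $T-F$ annihilates the functions
$$P_\alpha^\rho\ \ (\alpha\in\mathcal I),\qquad\Phi_\rho-\varkappa_\rho P_0^\rho,\qquad\partial^\alpha\Phi_\rho\ \ (0\ne\alpha\in\mathcal I).\tag{4.8}$$
To see that this is possible, note that they converge in $C^1(A_1)$ to the functions $P_\alpha^0$ and $\partial^\alpha\Phi_0$, $\alpha\in\mathcal I$. These limits are linearly independent. Indeed, if a combination $P+Q(\partial)\Phi_0$ vanishes off the origin, it equals $Q_1(\partial)\mathsf D_0$ for some polynomial $Q_1$. Applying $-\Delta$ gives $Q=-|\xi|^2Q_1$. Since $Q$ has degree at most one in the first variable, $Q=0$, and then $P=0$.

By uniqueness in the Cauchy problem, no nonzero combination of the limits vanishes together with its normal derivative on $\Gamma\cap\{1<|\xi|<2\}$. Hence finitely many functionals $v\mapsto\partial_1^\sigma v(\xi_i)$ separate their span. For small $\rho$, the linear system for the coefficients of $T$ therefore has a solution bounded by $C_M\|F\|$.

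By (4.7) and (4.8), $\Phi_\rho*(T-F)$ vanishes at $0$ together with its derivatives of order at most $M$. Taylor's formula gives the required bound for $|\xi|\le1/2$. For $|\xi|\ge4$, the distribution $T-F$ annihilates the Taylor polynomials of degree $M$ of $\Phi_\rho(\xi-\cdot)$ and $\nabla\Phi_\rho(\xi-\cdot)$. By (4.4), the remainders are $O(|\xi|^{-M})$ in $C^1(\bar B_2)$.

Returning to $x$ multiplies the potential by $\rho^2$, its gradient by $\rho$, and the coefficients by $\rho^{n+\sigma}$. $\square$

In the next lemma it is essential that $K'$ does not depend on $N$.

**Lemma 4.4.** *For each $K\ge1$ there is $K'=K'(K,n)$ with the following property. Let $N\ge1$, let $s\le s_0(K,N,n)$, and let $B=B_{2s}(x_*)\subset B_{1/8}$ with $x_*\in\Gamma$. Then there are $Z,\eta\in C_c^\infty(B)$, functions $h,q,b,c\in C_c^\infty(B_s(x_*))$, and a closed ball $B'\subset B_s(x_*)$ of radius $s^3$ on which $\psi_0\ge s^3$, such that:*

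(a) *All six functions have $C^K$ norm at most $s^K$.*

(b) *For $t=\pm1$,*
$$\|L(tZ)-(q+tc)tZ-(h+tb)\|\le s^N,\qquad\|L(t\eta)-(q+tc)(\psi_0+t\eta)\|\le s^N.$$

(c) *If $t=\pm1$, $x\in B$, and the real numbers $y,\psi,b',c'$ satisfy*
$$|y-tZ(x)|,\ |\psi-\psi_0(x)-t\eta(x)|\le s^{K'},\qquad|b'|,\ |c'|\le s^{K'}\mathbf 1_{B'}(x),$$
*then $t\psi\,[\,b(x)+b'+(c(x)+c')y\,]\ge0$.*

*Proof.* Put $M=N+n+1$ and $x^i=x_*+is^2e_2$ for $0\le i\le M$. Let $r=\theta s^2$ with $\theta\le1/12$, and let $0<w\le r/2$. Define
$$\kappa=\sum_{i=0}^M(-1)^i\binom Mi\varphi_r(\cdot-x^i-2re_1),\qquad\lambda=\sum_{i=0}^M(-1)^i\binom Mi\varphi_w(\cdot-x^i).$$
These functions have disjoint supports, and their $i$th terms are supported in $\bar B_{3r}(x^i)$.

We first choose $\theta=\theta(M)$ so that, for small $s$ and every such $w$,
$$(-1)^i\,\Phi*\kappa\ge1,\qquad(-1)^i\,\Phi*\lambda\ge1\qquad\text{on }\bar B_{3r}(x^i).\tag{4.9}$$
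Rescale by $s^2$ and use (4.5). The additive constant drops out because the weights sum to zero. Apart from the factor $s^{2(2-n)}\ge1$, the $i$th term contributes at least $\Phi_0(6\theta e_1)-1$ when $\theta$ is small. The other terms involve distances between $1/2$ and $M+1$, so they are bounded independently of $\theta$. Since $\Phi_0(6\theta e_1)\to\infty$ as $\theta\to0$, (4.9) follows.

For small $s$ we have $\psi_0\ge s^3$ on $\operatorname{supp}\kappa$. With $\chi_*=\chi_s(\cdot-x_*)$, set
$$\eta=\varepsilon_1\chi_*\,(\Phi*\kappa),\qquad c=\frac{\varepsilon_1\kappa\psi_0}{\psi_0^2-\eta^2},\qquad q=-\frac{\varepsilon_1\kappa\eta}{\psi_0^2-\eta^2},$$
$$Z=\varepsilon_2\chi_*\,(\Phi*\lambda),\qquad h=-cZ,\qquad b=\varepsilon_2\lambda-qZ,$$
where $c=q=0$ off $\operatorname{supp}\kappa$.

The parameters are chosen in the order $\varepsilon_1,w,\varepsilon_2$. For small $s$, the $C^K$ norms of $\kappa$ and $\chi_*(\Phi*\kappa)$ are at most $s^{-3(n+K)}$. Hence we can take $\varepsilon_1\le s^4$ to be a power of $s$, with exponent depending only on $n$ and $K$, so that $|\eta|\le s^3/4$ and (a) holds for $\eta,q,c$. Next put $w=s\varepsilon_1$. The $C^K$ norms of $\lambda$ and $\chi_*(\Phi*\lambda)$ are at most $w^{-n-K-1}$. So another such power $\varepsilon_2\le1$ gives (a) for $Z,h,b$. Constants depending on $M$ affect only $s_0$. Define $K'$ by $s^{K'}=s\varepsilon_1\varepsilon_2$.

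For $t=\pm1$, the definitions give
$$(q+tc)tZ+h+tb=t\varepsilon_2\lambda,\qquad(q+tc)(\psi_0+t\eta)=t\varepsilon_1\kappa.$$
The expressions in (b) are thus $t\varepsilon_2[L,\chi_*](\Phi*\lambda)$ and $t\varepsilon_1[L,\chi_*](\Phi*\kappa)$. They are supported where $s\le|x-x_*|\le2s$. Both potentials are $M$th differences with step $s^2$, so (4.4) bounds these expressions by $C_Ms^{2M}s^{-n-M}=C_Ms^{N+1}$. This proves (b).

Let $B'=\bar B_{s^3}(x^0+2re_1)\subset\operatorname{supp}\kappa$. The bracket in (c) vanishes off the supports of $\kappa$ and $\lambda$. On the $i$th piece of $\operatorname{supp}\lambda$, it equals $\varepsilon_2\lambda$, while (4.9) gives
$$(-1)^it\psi\ge\varepsilon_1-Cw-s^{K'}>0.$$
On $\operatorname{supp}\kappa$ we have $\psi>0$, $cZ\ge0$, $|Z|\ge\varepsilon_2$ and $b=cZ\eta/\psi_0$. Hence
$$t(b+cy)\ge|c|\big(\tfrac34|Z|-s^{K'}\big)\ge\tfrac12\varepsilon_2|c|.$$
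Finally, on $B'$ we have $|c|\ge\varepsilon_1|\kappa|/\psi_0\ge\varepsilon_1$ and $|b'+c'y|\le2s^{K'}\le\varepsilon_1\varepsilon_2/2$. This proves (c). $\square$

Given coefficients $h,q,b,c$, a control $u$, and functions $y,\psi$ with $y,\psi-\psi_0\in\mathcal X$, define the *residuals*
$$R=Ly-(q+uc)y-(h+ub),\qquad S=L(\psi-\psi_0)-(q+uc)\psi.$$
We call these data a *$(\rho,N)$-approximation* if:

- $u$ takes the values $\pm1$, and $h,q,b,c,y,\psi-\psi_0$ vanish in $B_{4\rho}$;
- $V=q+uc$ belongs to $C_c^\infty(B_{1/8})$, and $\|V\|_{C^{m+3}}\le\varepsilon_0$;
- $\|R\|,\|S\|\le\rho^N$.

**Lemma 4.5.** *There is $N_0\ge2$ such that for each integer $N\ge N_0$ there are an integer $K=K(N)\ge m+3$ and a positive number $\rho_0(N)\le16^{-N-1}$, with $K(N)\to\infty$, for which the following holds.*

*To each $\rho\le\rho_0(N)$ one can assign a radius $s\le\rho$, finitely many disjoint balls $B=B_{2s}(x_B)\subset A_\rho$, called cells, and smooth functions $h^+,q^+,b^+,c^+$. These functions are supported in the balls $B_s(x_B)$ and have $C^K$ norm at most $2s^K\le\rho$.*

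*Given any $(\rho,N)$-approximation, add these functions to its coefficients. Then one can reset $u$ to a constant $t_B=\pm1$ on each cell and find $\tilde y,\tilde\psi$ such that, with $\tilde\rho=\rho^{(N+2)/(N+1)}$:*

(a) *$\tilde y$ and $\tilde\psi-\psi_0$ belong to $\mathcal X$ and vanish in $B_{4\tilde\rho}$, $\Lambda\tilde y=\Lambda y$, and the new residuals are bounded by $\rho^{N+2}=\tilde\rho^{N+1}$.*

(b) *$|\tilde y-y|$ and $|\tilde\psi-\psi|$ are at most $\rho$ in $\Omega$, and at most $\rho^{N/2}$ outside the cells.*

(c) *If $x\in B$ and the numbers $y',\psi'$ are within $\rho^{N/2}$ of $\tilde y(x),\tilde\psi(x)$, then $t_B\psi'\,[\,b^+(x)+c^+(x)y'\,]\ge0$.*

*Proof.* Fix the exponents
$$k=m+n+8,\qquad k_1=2k+1,\qquad k_2=m+3k_1(n+2)+1,$$
which depend only on $n$. Let $K=K(N)$ be the largest integer with
$$8k_1\max\{K,K'(K,n)\}\le N.\tag{4.10}$$
Then $K(N)\to\infty$. Choose $N_0$ so that $K\ge k_2+3$ for $N\ge N_0$. In particular $N-k_2\ge N/2+1$. Below, $C$ depends only on $n$ and $N$, and $\rho$ is small in terms of these numbers.

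*Step 1. The cells and the coefficients.* Put
$$s=\rho^{k_1},\qquad P=\lceil\rho^{-k}\rceil,\qquad a_*=\rho^{N-m},\qquad M=(m+7)(N+1).$$
Take the points $\xi_i$ of Lemma 4.3. Since $Ps\le2\rho^{k+1}$, each ball $B_{\rho^k}(\rho\xi_i)$ contains $4P$ disjoint cells centered on $\Gamma$. Divide them into four groups of $P$ cells: a *state group* and an *adjoint group* for each $\sigma\in\{0,1\}$. We write $\sum'$ and $\sum''$ for sums over the cells of all state groups and all adjoint groups, respectively.

Apply Lemma 4.4 in each cell $B$, with $K$ and $N+3$, and mark the resulting functions with the subscript $B$. If $B$ lies in a group with index $\sigma$ and $x_B'$ is the center of $B'$, let
$$\gamma_B=\frac{a_*}P\,\partial_1^\sigma\varphi_{s^3}(\cdot-x_B').$$
Define
$$h^+=\sum h_B,\quad q^+=\sum q_B,\quad b^+=\sum b_B+{\sum}'\gamma_B,\quad c^+=\sum c_B+{\sum}''\gamma_B/\psi_0.$$
Since $\psi_0\ge s^3$ on $B'$, we have for $0\le j\le K$
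$$\|\gamma_B\|_{C^j}+\|\gamma_B/\psi_0\|_{C^j}\le Ca_*s^{-3(n+2+j)}\le\rho^{N-k_2}s^{-3j}\le s^K,\tag{4.11}$$
where the last step uses (4.10). This gives the stated bound on the coefficients. So far everything depends only on $\rho$ and $N$.

*Step 2. The signs.* Take a $(\rho,N)$-approximation. Its residuals vanish in $B_{4\rho}$. Lemma 4.2, applied to $R$ and $S$, gives corrections $e,e'$ and functions
$$R_1=R+(L-V)e,\qquad S_1=S+(L-V)e'$$
supported in $A_\rho$. All four functions are bounded by $Ca_*$.

Apply Lemma 4.3 to $R_1$. The coefficients of $T$ satisfy $|a_{i\sigma}|\le a_*$. A sum of $P$ signs takes every value in $\{-P,-P+2,\dots,P\}$. We can therefore choose the signs in the state group $(i,\sigma)$ so that
$$\Big|a_{i\sigma}-\frac{a_*}P\sum t_B\Big|\le\frac{a_*}P .$$
The cells of this group lie within $\rho^k$ of $\rho\xi_i$. Hence, for smooth $\phi$,
$$\Big|\Big\langle T-{\sum}'t_B\gamma_B,\ \phi\Big\rangle\Big|\le Ca_*\rho^k\|\phi\|_{C^2(A_\rho)}.$$
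Put $v=\Phi*(\sum't_B\gamma_B-R_1)$. At distance at least $\rho/2$ from the origin, $\Phi$ and its derivatives up to order three are $O(\rho^{-n-1})$. Together with (4.6), this gives
$$|v|+|\nabla v|\le Ca_*\min\Big\{\frac{|x|}\rho,\frac\rho{|x|}\Big\}^M+C\rho^{N+7}\quad\text{if }|x|\le\rho/2\text{ or }|x|\ge4\rho.\tag{4.12}$$
Choose the signs in the adjoint groups in the same way, using $S_1$. Then $v'=\Phi*(\sum''t_B\gamma_B-S_1)$ also satisfies (4.12). Since $\Phi$ has integral one and the cells are disjoint, the first inequality of (4.11) gives
$$\|e\|,\ \|e'\|,\ \|v\|,\ \|v'\|\le\rho^{N-k_2}.\tag{4.13}$$

*Step 3. The new residuals.* Let $\zeta=\chi_{1/8}-\chi_{4\tilde\rho}$. We have $8\tilde\rho\le\rho/2$, so $\zeta=1$ on $A_\rho$. Define
$$\tilde y=y+e+\zeta v+\sum t_BZ_B,\qquad\tilde\psi=\psi+e'+\zeta v'+\sum t_B\eta_B.$$
Then $\tilde y$ and $\tilde\psi-\psi_0$ belong to $\mathcal X$ and vanish in $B_{4\tilde\rho}$, and $\Lambda\tilde y=\Lambda y$.

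The old coefficients, $y$ and $\psi-\psi_0$ all vanish on the cells. Let $W=q^++t_Bc^+$ on each cell $B$, and $W=0$ elsewhere. Let $R_B,S_B$ be the two expressions in Lemma 4.4(b) with $t=t_B$. Direct substitution gives the new residuals:
$$\tilde R=[L,\zeta]v-V\zeta v-W(e+v)-{\sum}''\frac{\gamma_BZ_B}{\psi_0}+\sum R_B,$$
$$\tilde S=[L,\zeta]v'-V\zeta v'-W(e'+v')-{\sum}''\frac{\gamma_B\eta_B}{\psi_0}+\sum S_B.$$
Each of the five terms is $O(\rho^{N+3})$, as follows.

- The commutator is supported where $|x|\le8\tilde\rho$ or $|x|\ge1/8$. There the right side of (4.12) is $O(\rho^{N+7})$, by the choice of $M$. Also $\|\zeta\|_{C^2}\le C\rho^{-4}$.
- The function $V$ vanishes in $B_{4\rho}$, so $|V(x)|\le C|x|^{m+3}$. By (4.12), the second term is at most $Ca_*\rho^{m+3}+C\rho^{N+7}$.
- By (4.11) and (4.13), the third and fourth terms are at most $Cs^K\rho^{N-k_2}$, and $K\ge k_2+3$.
- The last term is at most $s^{N+3}$, because the cells are disjoint.

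For small $\rho$ this proves (a).

By (4.13), both $|e+\zeta v|$ and $|e'+\zeta v'|$ are at most $\rho^{N/2}$. This gives (b). It also shows that the numbers $y',\psi'$ in (c) are within $2\rho^{N/2}\le s^{K'}$ of $t_BZ_B(x)$ and $\psi_0(x)+t_B\eta_B(x)$. By (4.11), $|\gamma_B|$ and $|\gamma_B/\psi_0|$ are at most $s^{K'}\mathbf 1_{B'}$. Thus (c) follows from Lemma 4.4(c). $\square$

*Proof of Theorem 4.1.* Fix a smooth function $y_0$ with compact support in $B_{1/8}(p_+)\cup B_{1/8}(p_-)$ such that $y_0(p_\pm)=\mp1$, $|y_0|<1$ elsewhere, and the Hessians at $p_\pm$ are nondegenerate. Let $D=\bar B_{1/16}(7e_1/8)$, and let $\beta\ge0$ be a smooth function with support $D$. (This function is needed only in §5.) Start from the coefficients
$$h=Ly_0-\beta^{n+1},\qquad b=\beta^{n+1},\qquad q=c=0.\tag{4.14}$$

Take $N_1=N_0$ and a small $\rho_1\le\rho_0(N_1)$ with $3\rho_1\le\varepsilon_0$. Define
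$$\rho_{j+1}=\rho_j^{(N_j+2)/(N_j+1)},\qquad N_{j+1}=\begin{cases}N_j+1,&\text{if }\rho_{j+1}\le\rho_0(N_j+1),\\ N_j,&\text{otherwise.}\end{cases}$$
Then $\rho_j\le\rho_0(N_j)$, $\rho_{j+1}\le\rho_j/16$, and $N_j\to\infty$. Add to (4.14) the functions that Lemma 4.5 assigns to all the pairs $(\rho_j,N_j)$. The $j$th addition has $C^{K(N_j)}$ norm at most $\rho_j$, and $K(N_j)\to\infty$. The sums therefore converge with all derivatives. They define $h,q,b,c\in C_c^\infty(\Omega)$ with $|q|+|c|\le3\rho_1\le1/2$. These coefficients do not depend on $\delta$.

Let
$$I=\big\{\delta>0:\ |\sqrt\delta-1|\,\|Ly_0\|<\rho_1^{N_1}\big\},$$
and fix $\delta\in I$. With the coefficients (4.14), the functions $u=1$, $y=\sqrt\delta\,y_0$, $\psi=\psi_0$ have residuals $R=(\sqrt\delta-1)Ly_0$ and $S=0$. So they form a $(\rho_1,N_1)$-approximation.

Apply Lemma 4.5 repeatedly. At every step the control is constant on each cell, so $V$ is smooth and $\|V\|_{C^{m+3}}\le2\sum\rho_j\le\varepsilon_0$. We thus obtain a $(\rho_j,N_j)$-approximation $(u_j,y_j,\psi_j)$ for every $j$.

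The annuli $A_{\rho_j}$ are disjoint, so $u_j$ converges pointwise to a control $\bar u$. It is constant on each cell and equals $1$ elsewhere. By (b), $y_j$ and $\psi_j-\psi_0$ converge uniformly to functions $\bar y$ and $\psi-\psi_0$, with
$$\|\bar y-y_0\|+\|\psi-\psi_0\|\le C\rho_1.\tag{4.15}$$
The residuals tend to zero. By the $W^{2,p}$ estimates, the convergence also holds in $W^{2,p}$ for every finite $p$. Hence $\bar y$ is the state of $\bar u$, the equation in (4.3) holds, and $\Lambda\bar y=\sqrt\delta\,\Lambda y_0$.

In $B_{1/8}(p_\pm)$ we have $L(\bar y-y_0)=0$. By (4.15) and interior estimates, $\bar y$ is $C^2$-close to $y_0$ near $p_\pm$. For small $\rho_1$, the function $\pm\bar y$ is therefore strictly convex and negative in a fixed ball around $p_\pm$. It has a critical point at $p_\pm$, with value $-\sqrt\delta$. Outside these two balls, $|y_0|$ is bounded by a constant less than $1$, so (4.15) gives $|\bar y|<\sqrt\delta$ there. This proves (4.2).

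It remains to check the inequality in (4.3). On a cell added at step $j$, all later steps together change each of $y$ and $\psi$ by at most
$$\sum_{i>j}\rho_i^{N_i/2}\le\rho_j^{N_j/2}.$$
So Lemma 4.5(c) gives the inequality on that cell. On $D$ we have $\bar u=1$, $c=0$ and $b\ge0$, and $\psi>0$ by (4.15). Everywhere else $b=c=0$.

Finally, (4.2) shows that $\delta_*\le\delta$ for every $\delta\in I$. Since $I$ is open, $I\subset(\delta_*,\infty)$. $\square$

**Remark 4.6.** The linearized Slater condition fails at $(\bar y,\bar u)$ for every $\delta\in I$. Indeed, the linearized state $z$ in the direction $u-\bar u$ satisfies
$$z(p_+)-z(p_-)=\int_\Omega\psi\,(u-\bar u)(b+c\bar y)\,dx\le0,$$
whereas $|\bar y+z|<\sqrt\delta$ would require $z(p_+)>0>z(p_-)$.

## §5. Failure of the Strong Pontryagin Principle.

A pair with an abnormal multiplier may also have a normal one. We now exclude this by a choice of the cost.

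**Theorem 5.1.** *Consider the system and the interval $I$ constructed in §4. For every $\delta\in I$ there is $\ell\in C_c^\infty(\Omega)$ such that Problem (P$_\delta$) with*
$$J(u)=\int_\Omega\ell(x)u(x)\,dx$$
*has an optimal pair, and no optimal pair has a normal multiplier. Consequently the null set in Proposition 2.2 cannot be chosen independently of the cost.*

Fix $\delta\in I$ and take $\bar u,\bar y,\psi$ from the proof of Theorem 4.1. For a cell $B$ with parameters $s$ and $K$, put $\omega_B=4s^K\chi_s(\cdot-x_B)$, and let $\omega=\sum_B\omega_B$. Then $|b|+|c|\le\omega$ on the cells. We have $\|\omega_B\|_{C^l}\le C_ls^{K-l}$ for each $l$, the exponents $K$ tend to infinity, and $\bar u$ is constant on each cell. Hence $\omega\bar u\in C_c^\infty(\Omega)$.

**Lemma 5.2.** *There is $C_*$ such that every admissible pair $(y,u)$ satisfies*
$$\int_\Omega\beta^n|u-\bar u|\,dx+\|y-\bar y\|^n\le C_*\int_\Omega\omega|u-\bar u|\,dx.$$

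*Proof.* Put
$$z=y-\bar y,\qquad v=|u-\bar u|,\qquad X=\int\omega v,\qquad Y=\int\beta^{n+1}v.$$
Since $\bar u=\pm1$, we have $u-\bar u=-\bar uv$. The state equations give
$$(L-q-\bar uc)z=(u-\bar u)(b+cy).\tag{5.1}$$
Admissibility and (4.2) give $z(p_+)\ge0\ge z(p_-)$. Testing (5.1) with $\psi$ and using (4.3), we find
$$0\le z(p_+)-z(p_-)=-\int|\psi(b+c\bar y)|\,v+\int\psi\,(u-\bar u)\,cz.$$
The function $\psi$ is bounded on $\operatorname{supp}c$ and has a positive lower bound on $D$. Therefore
$$Y\le C\|z\|X.\tag{5.2}$$
As $\|z\|\le2\sqrt\delta$, this gives $Y\le CX$.

The right side of (5.1) is bounded in absolute value by $C(\omega+\beta^{n+1})v$, and $v\le2$. The $W^{2,n}$ estimate and the embedding $W^{2,n}\subset L^\infty$ yield
$$\|z\|^n\le C(X+Y)\le CX.$$
Inserting this in (5.2) gives $Y\le CX^{(n+1)/n}$. By Hölder's inequality,
$$\int\beta^nv\le Y^{n/(n+1)}\Big(\int v\Big)^{1/(n+1)}\le CX.\qquad\square$$

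*Proof of Theorem 5.1.* Let $\ell=\beta^n-(C_*+1)\omega\bar u$. Since $\bar u=1$ on $D$, Lemma 5.2 gives, for every admissible $u$,
$$J(u)-J(\bar u)=-\int\beta^n|u-\bar u|+(C_*+1)\int\omega|u-\bar u|\ \ge\ \int\omega|u-\bar u|.$$
Thus $\bar u$ is optimal. If $u$ is any optimal control, the last integral vanishes. By Lemma 5.2, the state of $u$ is $\bar y$, and $u=1$ a.e. on $\{\beta>0\}$.

Suppose that $(\bar y,u)$ has a normal multiplier, normalized by $\psi^0=-1$, with adjoint state $\hat\psi$. By (4.2), its measure is supported in $\{p_+,p_-\}$. Hence $L\hat\psi=0$ near $D$, and $\hat\psi$ is bounded on $D$. On $D$, the coefficient of the control in the Hamiltonian is $\hat\psi\beta^{n+1}-\beta^n$. Comparing the values $1$ and $-1$ in (2.3), we obtain
$$\hat\psi\beta\ge1\quad\text{a.e. on }\{\beta>0\}.$$
This is impossible, because the open set $\{0<\beta<\varepsilon\}$ is nonempty for every $\varepsilon>0$. $\square$

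**Remark 5.3.** By Proposition 2.2, the dependence of $\ell$ on $\delta$ cannot be avoided. The construction uses the bilinear term $ucy$ and coefficients that vanish to infinite order at a point. It does not decide whether abnormal levels can fill an interval for real analytic data, or for smooth equations in which the control enters additively.
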